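# Counting the jumps of Wavelet Monte Carlo: rough wavelets, smooth wavelets and the factor two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how few jumps Wavelet Monte Carlo can make when the mother wavelet is ours to choose. We work on the real line, with all scales retained, exact coefficients and a randomly shifted dyadic grid. We construct one sequence of compactly supported orthonormal wavelets along which the expected number of jumps tends to twice the total-variation distance between the initial and target densities. This holds whenever the initial density is positive and the difference lies in $L_2\cap\dot B^0_{1,1}$. No sequence achieves a smaller factor for all such pairs. The construction rests on a new density theorem: up to dyadic dilation, compactly supported orthonormal wavelets approximate every real function in $\dot B^0_{1,1}$ that satisfies Calderón's identity. In particular, their $L_1$ norms can be arbitrarily small. Smoothness prevents this. A continuously differentiable, compactly supported orthonormal wavelet has $\|\psi\|_1^2\ge 9/28$, and needs at least $9n/56$ jumps on average to contract a density by a factor $2^n$. Our wavelets have very long supports, so the gain is in jumps and not in running time.

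**Keywords** Wavelet Monte Carlo · Orthonormal wavelet · Calderón identity · Total variation · Sobolev regularity

## 1 Introduction

Many Monte-Carlo methods draw a particle from a convenient initial density $g_0$ and move it until it has the target density $g_1$. The particle must move with probability at least $d_{\rm TV}=\frac12\|g_1-g_0\|_1$. This distance is therefore a natural benchmark for the number of moves.

*Wavelet Monte Carlo* (WMC), due to Cironis (2019) and Gilks et al. (2023), expands $h=g_1-g_0$ in orthonormal wavelets. Each wavelet is a *vehicle* that carries particles between its negative and positive parts. Gilks et al. identify the expected number of jumps as a main component of the cost, and leave its dependence on the mother wavelet $\psi$ for future work. It is natural to expect that, whatever the wavelet, a narrow target costs a substantial fraction of a jump for each octave separating its width from that of $g_0$.

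Here we show that this expectation is right for smooth wavelets and wrong in general. With a randomly shifted grid, the cost per octave is $\frac12\|\psi\|_1^2$. This is at least $9/56$ under the smoothness condition of Gilks et al., but its infimum over all compactly supported orthonormal wavelets is zero. Moreover, along one sequence of wavelets the whole expected number of jumps tends to $2d_{\rm TV}$, provided that $g_0>0$ and $h\in L_2\cap\dot B^0_{1,1}$. The factor two is optimal.

The main tool is a description of the functions that dilated orthonormal wavelets can approximate. Earlier density theorems concern $L_2$. Cabrelli and Molter (2007) obtain density of orthonormal generators by letting the dilation and lattice vary, and record that it fails for a fixed dilation. Bownik (2009) studies the closure of the tight frame wavelets. Lawton (1999) approximates filters by polynomial filters, an idea we use below. To our knowledge, the closure in an $L_1$-type norm has not been determined, nor has it been observed that an orthonormal wavelet can have arbitrarily small $L_1$ norm.

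Section 2 collects the wavelet theory we need, and Sect. 3 counts the jumps. Section 4 presents the density theorem and the two-jump limit. Section 5 treats smooth wavelets. Sections 6 and 7 discuss higher dimensions and practical limitations, and Sect. 8 concludes. The density theorem is proved in the Appendix.

## 2 Wavelet theory

We write $\hat f(\xi)=\int f(x)e^{-2\pi\mathrm ix\xi}dx$, $\check f(x)=f(-x)$ and $D_jf(x)=2^jf(2^jx)$. Note that $D_j$ preserves the $L_1$ norm.

Let $\mathcal W$ be the set of real, compactly supported $\psi$ for which the functions $2^{j/2}\psi(2^jx-i)$, $j,i\in\mathbb Z$, form an orthonormal basis of $L_2(\mathbb R)$. Every $\psi\in\mathcal W$ satisfies *Calderón's identity*

$$\sum_{j\in\mathbb Z}|\hat\psi(2^j\xi)|^2=1\quad\text{for almost every }\xi,\tag{1}$$

and hence has integral zero (Hernández and Weiss 1996).

A *filter* is a 1-periodic $C^1$ function $m$ with real Fourier coefficients, such that $m(0)=1$ and $|m(\xi)|^2+|m(\xi+\frac12)|^2=1$. It defines

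$$\hat\phi(\xi)=\prod_{j\ge1}m(2^{-j}\xi),\qquad \hat\psi(2\xi)=e^{-2\pi\mathrm i\xi}\,\overline{m(\xi+\tfrac12)}\,\hat\phi(\xi).\tag{2}$$

If $m$ is a trigonometric polynomial with no zero in $[-\frac14,\frac14]$, then $\psi\in\mathcal W$ (Mallat 2009, Chap. 7). Conversely, every Hölder-continuous member of $\mathcal W$ arises from a multiresolution analysis (MRA), by Lemarié-Rieusset (1992).

If $F$ is the Fourier transform of a finite measure, let $\|F\|_*$ be the total variation of that measure. Thus $\|\hat f\|_*=\|f\|_1$, and for periodic $F$ the norm is the absolute sum of the Fourier coefficients. This norm is submultiplicative, dominates $\sup|F|$, and is unchanged by dilating or translating $F$. If $F\in C^1(\mathbb R)$ is supported in $[-\frac12,\frac12]$, Bernstein's inequality gives $\|F\|_*\le C\sup|F'|$.

Fix a smooth even $\chi$, equal to 1 on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Put $\omega=\chi-\chi(2\,\cdot)$, which is supported in $\frac18\le|\xi|\le\frac12$. The real Besov space $B=\dot B^0_{1,1}$ consists of the real $f\in L_1$ with integral zero and

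$$\|f\|_B:=\sum_{n\in\mathbb Z}\|\omega\,\hat f(2^n\cdot)\|_*<\infty .\tag{3}$$

This norm dominates $\|f\|_1$ and is invariant under $D_j$. Functions with $\hat f\in C_c^\infty(\mathbb R\setminus\{0\})$ are dense in $B$ (Triebel 1983).

Suppose $h$ has integral zero, bounded variation and $\int|x|^\epsilon|h|<\infty$ for some $\epsilon\in(0,1]$. Then the $n$th term of (3) is $O(\min(2^{-n},2^{\epsilon n}))$, so $h\in B\cap L_2$. This covers conditions (v)–(vi) of Gilks et al., and also their Example 1.

Finally, define

$$S(f,h):=\sum_{j\in\mathbb Z}\|f*D_jh\|_1=S(h,f).$$

Each dyadic frequency band of $f$ overlaps at most three bands of $D_jh$, so

$$S(f,h)\le3\|f\|_B\|h\|_B .\tag{4}$$

## 3 Wavelet Monte Carlo: preliminaries

Let $g_0$ and $g_1$ be probability densities, with $g_0>0$ almost everywhere and $h=g_1-g_0\in L_2$. Put $g_t=g_0+th$.

We make one change to the survival WMC (sWMC) algorithm of Gilks et al. (2023): we randomise the origin of the grid, as in Coifman and Donoho (1995) and Nazarov et al. (2003). Let $\epsilon_l$, $l\in\mathbb Z$, be independent fair bits, and let $\tau_j=\sum_{l>j}2^{-l}\epsilon_l$, which is uniform on $[0,2^{-j}]$. For $\psi\in\mathcal W$, define

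$$\psi_{ji}(x)=2^{j/2}\psi\big(2^j(x-\tau_j)-i\big).$$

On the scales $j\ge j_0$ this is the usual system translated by $\tau_{j_0}$, so it is orthonormal. Put

$$\tilde h_{ji}=\int h\psi_{ji},\qquad A_j=2^{-j/2}\tfrac12\|\psi\|_1,\qquad H=\sum_{j,i}[\tilde h_{ji}\psi_{ji}]^- .$$

### 3.1 The algorithm

**Step s0:** Draw the shifts $\tau_j$, draw $x$ from $g_0$, and set $t\leftarrow0$.

**Step s1:** Advance $t$ to the next event of a clock with hazard $\lambda_t(x)=H(x)/g_t(x)$. If there is no event before time 1, return $x$.

**Step s2:** Choose $(j,i)$ with probability proportional to $[\tilde h_{ji}\psi_{ji}(x)]^-$.

**Step s3:** Redraw $x$ from the density proportional to $[\tilde h_{ji}\psi_{ji}]^+$, and go to Step s1.

Each execution of Step s3 is one *jump*. We measure cost by

$$J(\psi,h):=\tfrac12\|\psi\|_1\,S(\check\psi,h).\tag{5}$$

### 3.2 Proof of principle

The link between WMC and $\dot B^0_{1,1}$ is due to Cironis (2019) and Gilks et al. (2023). We prove the version we need, since our wavelets fall outside their conditions.

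**Lemma 1** *If $\psi\in\mathcal W$ and $J(\psi,h)<\infty$, the algorithm stops almost surely and returns a particle with density $g_1$. Its expected number of jumps is $J(\psi,h)$.*

*Proof* We have $\tilde h_{ji}=2^{-j/2}(h*D_j\check\psi)(\tau_j+2^{-j}i)$. Averaging over the shifts, and using (1) for the second identity, gives

$$E\sum_{j,i}A_j|\tilde h_{ji}|=J(\psi,h),\qquad E\sum_{j,i}\tilde h_{ji}^2=\sum_j\|h*D_j\check\psi\|_2^2=\|h\|_2^2 .$$

By Bessel's inequality and the second identity, almost surely $h=\sum\tilde h_{ji}\psi_{ji}$ in $L_2$. By the first, this series converges absolutely in $L_1$, and $\int H=\sum A_j|\tilde h_{ji}|<\infty$.

Condition on such shifts, and let $q(x,y)$ be the transition density of Steps s2–s3. Then

$$\int H(x)q(x,y)\,dx=\sum_{j,i}[\tilde h_{ji}\psi_{ji}(y)]^+=h(y)+H(y).$$

Since $H=\lambda_tg_t$ and $\partial_tg_t=h$, it follows for $t<1$ that

$$g_t(y)=g_0(y)e^{-\int_0^t\lambda_u(y)du}+\int_0^te^{-\int_r^t\lambda_u(y)du}\int\lambda_r(x)g_r(x)q(x,y)\,dx\,dr .$$

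Let $p_t^{(n)}$ be the density of the particle on the event of at most $n$ jumps by time $t$. Conditioning on the last jump shows that $p^{(n+1)}_t$ equals the right-hand side with $p^{(n)}_r$ in place of $g_r$ in the double integral. By induction, $p_t:=\lim_np_t^{(n)}\le g_t$.

The expected number of jumps is therefore $\int_0^1\!\int\lambda_tp_t\le\int H<\infty$. So $p_t$ has mass one, $p_t=g_t$, and the expectation equals $\int H$. Let $t\uparrow1$ and average over the shifts. □

### 3.3 The cost per octave

**Lemma 2** *Let $g$ be a probability density, and let $f\in L_1$ have integral zero. Then $S(f,D_ng-g)\ge n\|f\|_1$ for all $n\ge1$. If $f$ and $D_1g-g$ belong to $B$, then $n^{-1}S(f,D_ng-g)\to\|f\|_1$.*

*Proof* Suppose $S(f,D_ng-g)$ is finite. Then $\sum_jf*(D_{j+n}g-D_jg)$ converges absolutely in $L_1$. Its Fourier transform telescopes to $n\hat f$, because $\hat g(0)=1$ and $\hat g$ vanishes at infinity. This gives the inequality.

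For the limit, put $u_j=f*D_j(D_1g-g)$. By (4), $\sum\|u_j\|_1<\infty$, and $\sum u_j=f$ as above. Also

$$S(f,D_ng-g)=\sum_j\|u_j+\dots+u_{j+n-1}\|_1 .$$

Deleting the $u_j$ with $|j|>R$ changes this by at most $n\sum_{|j|>R}\|u_j\|_1$. What remains is $n\|\sum_{|j|\le R}u_j\|_1+O(1)$ as $n\to\infty$. Now let $R\to\infty$. □

Taking $f=\check\psi$ gives

$$J(\psi,D_ng-g)\ge\tfrac n2\|\psi\|_1^2,\tag{6}$$

with asymptotic equality when $\psi$ and $D_1g-g$ belong to $B$. For the Haar wavelet the cost is half a jump per octave.

## 4 Two-jump WMC

### 4.1 The closure of the orthonormal wavelets

Let $\mathcal C$ be the set of $\Psi\in B$ that satisfy (1). No orthogonality is required of these functions.

**Theorem 3** *The closure in $B$ of $\{D_k\psi:\psi\in\mathcal W\cap B,\ k\in\mathbb Z\}$ is $\mathcal C$.*

The proof is in the Appendix. The idea is to write $\Psi$ into the filter in tiny neighbourhoods of the frequencies $0$ and $\frac12$, and to use the constant value $2^{-1/2}$ elsewhere. The resulting wavelet is a very wide copy of $\Psi$ plus a high-frequency remainder. The remainder carries almost all of the $L_2$ norm but almost none of the $L_1$ norm.

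The cost (5) is continuous on $B$, by (4), and is unchanged when $\psi$ is replaced by $D_k\psi$. We may therefore design vehicles in $\mathcal C$ and impose orthonormality afterwards.

### 4.2 Proof of principle of two-jump WMC

**Theorem 4** *There are wavelets $\psi^{(L)}\in\mathcal W\cap B$ such that $\sqrt L\,\|\psi^{(L)}\|_1\to2$ and, for every $h\in B$,*

$$J(\psi^{(L)},h)\longrightarrow\|h\|_1\qquad(L\to\infty).$$

*Thus, if $g_0>0$ almost everywhere and $g_1-g_0\in B\cap L_2$, the algorithm is exact for every $L$, and its expected number of jumps tends to $2d_{\rm TV}\le2$.*

*Proof* Let $\gamma(x)=e^{-x}\,\mathbb I[x>0]$, and define

$$\Psi_L=c_L(D_L\gamma-\gamma),\qquad c_L^2=\frac{1+2^{-L}}{L(1-2^{-L})}.$$

The transform $F$ of $D_1\gamma-\gamma$ satisfies $|F|+|\xi F'|\le C\min(|\xi|,|\xi|^{-1})$. By Bernstein's inequality $D_1\gamma-\gamma\in B$, and so $\Psi_L\in B$. With $u=2\pi\xi$,

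$$|\hat\Psi_L(\xi)|^2=\frac1L\left(\frac1{1+4^{-L}u^2}-\frac1{1+u^2}\right).$$

The sum in (1) telescopes to 1, so $\Psi_L\in\mathcal C$. By Theorem 3, there is $\psi^{(L)}\in\mathcal W\cap B$ with a dyadic dilate within distance $1/L$ of $\Psi_L$ in $B$.

Since $\|D_L\gamma-\gamma\|_1\to2$, we have $\sqrt L\,\|\psi^{(L)}\|_1\to2$. By (4) and the symmetry of $S$,

$$S(\check\psi^{(L)},h)=c_L\,S(h,D_L\check\gamma-\check\gamma)+O(\|h\|_B/L).$$

Lemma 2, now with $f=h$ and $g=\check\gamma$, shows that $L^{-1/2}S(\check\psi^{(L)},h)\to\|h\|_1$. Multiplying the two limits gives the claim, and Lemma 1 gives the last sentence. □

### 4.3 Remarks on two-jump WMC

Informally, $\Psi_L$ is a narrow spike minus a very broad bump. A surplus particle is thrown far away in one jump and brought back to a region of deficit in a second. The next result shows that the second jump cannot be saved for all targets at once. Its constant is the one familiar from projections onto hyperplanes (Bohnenblust 1938).

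**Lemma 5** *Let $u_1,\dots,u_N$, $N\ge2$, be smooth densities with disjoint compact supports. For every $\psi\in\mathcal W$, the average of $J(\psi,u_k-u_l)$ over the pairs $k<l$ is at least $2-2/N$.*

*Proof* We may assume that all these costs are finite. As in Lemma 1, the expansion of each $u_k-u_l$ then converges absolutely in $L_1$, almost surely. Partition $\mathbb R$ into sets $I_k\supset\operatorname{supp}u_k$, and put

$$c_{ji}(k)=\int u_k\psi_{ji},\qquad v_{ji}(k)=\int_{I_k}\psi_{ji},\qquad o_{ji}=\max_kc_{ji}(k)-\min_kc_{ji}(k).$$

Then $\sum_kv_{ji}(k)=0$ and $\sum_kv_{ji}(k)^+\le A_j$. Integrate the expansion of $u_k-u_N$ over $I_k$ and sum over $k$. This gives

$$N-1=\sum_{j,i}\sum_k\big(c_{ji}(k)-c_{ji}(N)\big)v_{ji}(k)\le\sum_{j,i}A_jo_{ji}.$$

Also $\sum_{k<l}|c_{ji}(k)-c_{ji}(l)|\ge(N-1)o_{ji}$. Taking expectations gives $\sum_{k<l}J(\psi,u_k-u_l)\ge(N-1)^2$. Divide by $N(N-1)/2$. □

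Now take $g_0=\frac12(g+u_l)$ and $g_1=\frac12(g+u_k)$, with $g$ a Normal density. There are finitely many such pairs. For any sequence of wavelets in $\mathcal W$, one of them therefore has $\limsup J\ge(2-2/N)d_{\rm TV}$. As $N$ is arbitrary, the factor two is optimal.

## 5 Smooth wavelets

By (6), any sequence with the limiting cost of Theorem 4 must have $\|\psi^{(L)}\|_1\to0$. We now show that smoothness obstructs this. We use the transition operator of Conze and Raugi (1990), whose connection with Sobolev regularity goes back to Eirola (1992) and Villemoes (1992).

**Theorem 6** *Let $\psi$ be an orthonormal wavelet arising from an MRA, with $\int|\xi|^{2s}|\hat\psi|^2<\infty$ for some $s>0$. Put $\sigma=1-4^{-s}$ and $\eta=\operatorname{ess\,sup}|\hat\psi|^2\le\|\psi\|_1^2$. Then*

$$\eta\ge\frac{\sigma^2}{1+\sigma}\qquad\text{and}\qquad\eta\ge\sigma\Big(\log\frac1{3\eta}-1\Big).\tag{7}$$

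*In particular, $\|\psi\|_1^2\ge(\log4-o(1))\,s\log(1/s)$ as $s\to0$.*

*Proof* All identities below hold almost everywhere. Put $p=|\hat\phi|^2$, where $\phi$ is the father wavelet. There is a 1-periodic $w\ge0$, with $w(\xi)+w(\xi+\frac12)=1$, such that

$$\sum_kp(\xi+k)=1,\qquad p(2\xi)=w(\xi)p(\xi),\qquad|\hat\psi(2\xi)|^2=(1-w(\xi))p(\xi).$$

Given $\xi$, let $\zeta_1,\zeta_2$ solve $2\zeta=\xi$ modulo 1, and put $w_r=w(\zeta_r)$. For periodic $V$, define $PV(\xi)=w_1V(\zeta_1)+w_2V(\zeta_2)$. Let

$$M(\xi)=\max_kp(\xi+k),\qquad G(\xi)=\sum_k|\xi+k|^{2s}p(\xi+k).$$

Since $p(\xi)=\sum_{j\ge1}|\hat\psi(2^j\xi)|^2$, the function $G$ is integrable over a period. The refinement relation gives $PG=4^{-s}G$. At most one point of $\xi+\mathbb Z$ lies in $(-\frac12,\frac12)$, so $G\ge4^{-s}(1-M)$.

*Comparison.* Suppose that $V$ is not almost everywhere zero, that $0\le V\le C(1-M)$, and that $PV\ge(1-\theta)V$. We claim that $\theta\ge\sigma$. This is trivial if $\theta\ge1$. Otherwise $(1-\theta)^nV\le P^nV\le C4^s4^{-sn}G$ for every $n$, which proves the claim.

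*Constraints.* Write $M=M(\xi)$ and $M_r=M(\zeta_r)$. After relabelling $\zeta_1$ and $\zeta_2$,

$$M=w_1M_1\ge w_2M_2,\qquad w_2M_1\le\eta,\qquad w_1M_2\le\eta .\tag{8}$$

It follows that $w_1\ge M$, that $M_1,M_2\le M+\eta$, and that $\min(M_1,M_2)\le2\eta$. We may assume $\eta<\frac12$, since otherwise (7) is trivial. Then $M<1$ on a set of positive measure.

*First bound.* Take $V=1-M$, so that $PV=V-w_2M_2$. By (8),

$$w_2M_2\le\min\{M,\ (1-M)\eta/M\}.$$

Let $\theta>0$ solve $\theta^2=\eta(1+\theta)$. The first entry of the minimum is at most $\theta V$ when $M\le\theta/(1+\theta)$, and the second is at most $\theta V$ otherwise. Hence $\theta\ge\sigma$, and $\eta=\theta^2/(1+\theta)\ge\sigma^2/(1+\sigma)$.

*Second bound.* We may assume $\eta<\frac13$. Define

$$\ell=\int_{3\eta}^1\frac{1-r}r\,dr,\qquad U(t)=\frac1\ell\int_{3\eta}^{\max(t,3\eta)}\frac{1-r}r\,dr,\qquad V=1-MU(M).$$

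Then $1-M\le V\le C(1-M)$. If $M\le2\eta$, then $U(M_1)=U(M_2)=0$, so $PV=1\ge V$. If $M>2\eta$, then (8) gives $w_1>\frac23$ and $M_2<\frac32\eta$. In that case

$$PV=V-M\{U(M_1)-U(M)\}\ge V-\frac\eta\ell(1-M)\ge\Big(1-\frac\eta\ell\Big)V .$$

So $\eta\ge\sigma\ell$, and $\ell\ge\log(1/(3\eta))-1$.

For the final assertion, either $\eta\ge\sigma\log(1/\sigma)$, or the second bound gives $\eta\ge(1-o(1))\sigma\log(1/\sigma)$. □

**Corollary 7** *If $\psi\in\mathcal W$ is continuously differentiable, then $\|\psi\|_1^2\ge9/28$. Consequently, $J(\psi,D_ng-g)\ge9n/56$ for every density $g$ and every $n\ge1$.*

*Proof* Such a wavelet arises from an MRA. Apply Theorem 6 with $s=1$, and then (6). □

For example, take $g_0=N(0,1)$ and $g_1=N(0,4^{-n})$. Every wavelet meeting the differentiability condition (iii) of Gilks et al. costs at least $9n/56$ jumps. For each fixed $n$, the wavelets of Theorem 4 eventually cost fewer than two.

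## 6 Multiple dimensions

Consider the usual isotropic basis of $L_2(\mathbb R^d)$, rather than the mixed-scale basis of Gilks et al. Its $2^d-1$ generators are the products of $\phi$ and $\psi$ with at least one factor $\psi$. Shift each coordinate independently, and put $D_jf=2^{jd}f(2^j\cdot)$.

The proofs of Lemma 1 and of (6) carry over, with (5) summed over the generators. The cost of contracting a density by $2^n$ is thus at least

$$\frac n2\Big\{\big(\|\phi\|_1^2+\|\psi\|_1^2\big)^d-\|\phi\|_1^{2d}\Big\}.$$

Since $\|\phi\|_1\ge1$, this is at least $\frac n2\{(37/28)^d-1\}$ for every continuously differentiable $\psi\in\mathcal W$. For these wavelets the number of jumps itself grows exponentially with the dimension.

## 7 Practical considerations

Few jumps need not mean little work. If $\psi\in\mathcal W$ is supported in an interval of length $a\ge1$, then Step s2 involves about $a$ coefficients at each scale. Moreover $|\hat\psi(\xi)|\le\|\psi\|_1\min(1,\pi a|\xi|)$. Integrating (1), and splitting the integral at $|\xi|=1/(\pi a)$ and $|\xi|=1$, gives

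$$2\log2=\int\frac{|\hat\psi(\xi)|^2}{|\xi|}\,d\xi\le\|\psi\|_1^2\{1+2\log(\pi a)\}+1 .$$

The supports in Theorem 4 must therefore grow at least exponentially in $L$. We claim no improvement in running time, and our construction gives no useful upper bound on $a$.

The statements about jumps also assume exact coefficients and an untruncated range of scales, and they average over the origin of the grid. We do not claim Theorem 4 for a fixed origin.

## 8 Conclusions

In the setting of Sect. 3, the best limiting cost that a sequence of wavelets can guarantee for all targets is twice the total-variation distance. It is attainable because, up to dilation and a small error in $\dot B^0_{1,1}$, orthonormality imposes nothing beyond Calderón's identity. Continuously differentiable wavelets cannot attain it.

We have not determined the least $L_1$ norm of a continuously differentiable wavelet, or whether the order $s\log(1/s)$ in Theorem 6 is attained. The analogue of Theorem 4 in higher dimensions also remains open.

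## Appendix

### A.1 Polynomial approximation of filters

The following is a real-coefficient form of the density of polynomial loops (Pressley and Segal 1986, Sect. 3.5), which Lawton (1999) applied to filters. We include the proof to obtain the norm we need.

**Lemma 8** *Let $m$ be a $C^\infty$ filter that is positive on $[-\frac14,\frac14]$. There are polynomial filters $m_k$ such that the Fourier coefficients $c_{k,n}$ of $m_k-m$ satisfy $\sum_n(1+|n|)|c_{k,n}|\to0$.*

*Proof* Work in the Banach algebra of series $\sum_nC_nz^n$ on $|z|=1$, with real $2\times2$ coefficients and norm $\sum_n(1+|n|)\|C_n\|$. Let $\mathcal G$ be the closure of the $SU(2)$-valued Laurent polynomials. Let $\mathfrak g$ be the set of $X$ with $e^{tX}\in\mathcal G$ for all real $t$. By the Lie product formula, $\mathfrak g$ is a closed real vector space. It is also invariant under conjugation by constant rotations.

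The matrices

$$X_n=\begin{pmatrix}0&z^n\\-z^{-n}&0\end{pmatrix}$$

lie in $\mathfrak g$, because $e^{tX_n}=I\cos t+X_n\sin t$. Conjugating $X_n-X_{-n}$ by a rotation through $\pi/4$ gives $\pm(z^n-z^{-n})\operatorname{diag}(1,-1)$. These two families span a dense subspace of the $\mathfrak{su}(2)$-valued elements, so $\mathfrak g$ contains all such elements.

Write $\sqrt2\,m(\xi)=u(z)+e^{-2\pi\mathrm i\xi}v(z)$, with $z=e^{-4\pi\mathrm i\xi}$. The filter identity says that

$$U=\begin{pmatrix}u&v\\-\bar v&\bar u\end{pmatrix}\in SU(2).$$

Since $\sqrt2\,u=m(\xi)+m(\xi+\frac12)$, positivity gives $\operatorname{Re}u\ge-2^{-1/2}$. So $U$ never has eigenvalue $-1$. Its principal logarithm is then smooth and $\mathfrak{su}(2)$-valued, and has real coefficients. Hence $U$ is a limit of $SU(2)$-valued polynomials $U_k$.

Replace $U_k$ by $U(1)U_k(1)^{-1}U_k$, so that $U_k(1)=U(1)$. The first rows of these matrices define the required filters. □

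### A.2 Proof of Theorem 3

For $f\in B$ and $\xi\ne0$, (3) gives $\sum_j|\hat f(2^j\xi)|\le2\|f\|_B$, and this series converges locally uniformly. So $\mathcal C$ is closed, and (1) holds on it for every $\xi\neq0$. By (1), it contains the dilates of $\mathcal W\cap B$. It remains to approximate a given $\Psi\in\mathcal C$.

*Step 1: reduction to tame functions.* Call $f\in B$ *tame* if $\hat f$ is smooth, vanishes near 0, and satisfies $\hat f(\xi)>0$ and $\hat f(2\xi)=2^{-1/2}\hat f(\xi)$ for all large $|\xi|$. Tame functions are dense in $B$: add a small multiple of $(1-\chi(\xi))|\xi|^{-1/2}$ to a transform in $C_c^\infty(\mathbb R\setminus\{0\})$.

Take tame $f_k\to\Psi$, and put $E_k(\xi)=\sum_j|\hat f_k(2^j\xi)|^2$. This function is even, smooth away from 0, and invariant under doubling. Moreover

$$\|\omega(E_k-1)\|_*\le\|f_k*\check f_k-\Psi*\check\Psi\|_B\to0 .$$

The function $\omega(\cdot/2)+\omega+\omega(2\,\cdot)$ equals 1 on the support of $\omega$. Hence the Fourier multiplier $E_k-1$ has norm at most $3\|\omega(E_k-1)\|_*$ on $B$. By the binomial series, the functions with transforms $E_k^{-1/2}\hat f_k$ tend to $\Psi$. They are tame and lie in $\mathcal C$.

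We may therefore assume that $\Psi$ is tame. After a dyadic dilation, the two conditions at infinity hold for $|\xi|\ge1$.

*Step 2: a smooth filter.* Define

$$\hat\Phi(\xi)=\Big(\sum_{j\ge1}|\hat\Psi(2^j\xi)|^2\Big)^{1/2},\qquad\alpha(\xi)=\frac{\hat\Phi(2\xi)}{\hat\Phi(\xi)},\qquad\beta(\xi)=\frac{\hat\Psi(2\xi)}{\hat\Phi(\xi)},$$

with $\hat\Phi(0)=1$. The function $\hat\Phi$ is smooth and positive. It equals 1 near 0, and equals $\hat\Psi$ for $|\xi|\ge1$. Thus $\alpha>0$ and $\alpha^2+|\beta|^2=1$, with $\alpha=\beta=2^{-1/2}$ for $|\xi|\ge1$. Fix an integer $T\ge1$ such that $\alpha=1$ and $\beta=0$ for $|\xi|\le2^{-T}$.

Let $K\ge4$ be an integer and put $\delta=2^{-K}$. From now on, constants $C$ may depend on $\Psi$ but not on $K$. Define a smooth filter by

$$m(\xi)=\alpha(\xi/\delta),\qquad m(\xi+\tfrac12)=\overline{\beta(\xi/\delta)},\qquad|\xi|\le\tfrac14 .$$

The product in (2) telescopes, and gives

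$$\hat\phi(\xi)=\hat\Phi(\xi/\delta),\qquad\hat\psi(\xi)=e^{-\pi\mathrm i\xi}\,\hat\Psi(\xi/\delta),\qquad|\xi|\le\tfrac12 .\tag{9}$$

The homogeneity of $\hat\Phi$ for $|\xi|\ge1$ then gives

$$\|\omega\hat\phi\|_*\le C2^{-K/2}.\tag{10}$$

*Step 3: products of the filter.* Choose an even function $\rho_0$, smooth and positive away from 0, with

$$\rho_0(u)=(2^T|u|)^{1/2}\ \text{ for }|u|\le2^{-T-1},\qquad\rho_0(u)=1\ \text{ for }|u|\ge2^{-T}.$$

Let $\rho$ be the 1-periodic function equal to $\rho_0(\zeta/\delta)$ on $[-\frac12,\frac12]$. Put

$$\mu(\zeta)=\frac{m(\zeta)\rho(\zeta)}{\rho(2\zeta)},\qquad Q_n(\zeta)=\prod_{j=0}^{n-1}\mu(2^j\zeta),\qquad\theta=\sqrt2\,\mu-1,$$

extending $\mu$ by continuity.

For $|\zeta|\le2^{-T-2}\delta$ we have $\mu=2^{-1/2}$. For $|\zeta-\frac12|\le\frac14$ we have $\mu=m$, because $m$ vanishes there wherever $\rho(2\zeta)\ne1$. So $\theta$ is smooth and is supported, modulo 1, in

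$$I_0\cup I_1,\qquad I_0=\{2^{-T-2}\delta\le|\zeta|\le\delta\},\qquad I_1=\{|\zeta-\tfrac12|\le\delta\}.$$

Each of $m-2^{-1/2}$, $\rho-1$ and $\theta$ is a sum of at most two translated periodisations of functions $F(\cdot/\delta)$. In each case $F$ is fixed and compactly supported, and $\hat F(x)=O((1+|x|)^{-3/2})$. Such a periodisation has norm $\delta\sum_n|\hat F(\delta n)|\le C$. Hence

$$\|m\|_*,\ \|\rho\|_*,\ \|\theta\|_*,\ \|\mu\|_*\le C.\tag{11}$$

Let $N\le K-2$. We claim that at most $T+4$ of the points $\zeta,2\zeta,\dots,2^{N-1}\zeta$ lie in $I_0\cup I_1$. After the first such point, the next point is congruent to some $t$ with $|t|\le2\delta$. The remaining points are of the form $2^rt$, with $|2^rt|\le\frac18$. None of them lies in $I_1$, and at most $T+3$ lie in $I_0$. This proves the claim.

In the expansion of $\prod_{j<N}(1+\theta(2^j\zeta))$, every product of more than $T+4$ factors $\theta$ therefore vanishes identically. So

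$$\|Q_N\|_*\le2^{-N/2}\big(1+N\|\theta\|_*\big)^{T+4}.$$

By (11), we can fix $N$ independently of $K$ so that

$$\|Q_N\|_*\le\tfrac14\qquad\text{for all }K\ge N+2.\tag{12}$$

*Step 4: compact support.* Fix $K\ge N+2$, and take the filters $m_k$ of Lemma 8. For large $k$ they have no zero in $[-\frac14,\frac14]$, so they define wavelets $\psi_k\in\mathcal W$. Define $\phi_k$, $\mu_k$ and $Q_{k,n}$ from $m_k$, keeping the same $\rho$.

Since $m_k-m$ vanishes at $\frac12$, we can write $m_k-m=(1+e^{-2\pi\mathrm i\zeta})r_k$, where $\|r_k\|_*\le\sum_n|n||c_{k,n}|\to0$. The function $(1+e^{-2\pi\mathrm i\zeta})\rho(\zeta)/\rho(2\zeta)$ is smooth except at $\zeta=\frac12$. Near that point it is a smooth multiple of $\operatorname{sgn}(t)|t|^{1/2}$, where $t=\zeta-\frac12$. Its Fourier coefficients are therefore $O(|n|^{-3/2})$, and so $\|\mu_k-\mu\|_*\to0$.

For large $k$, (11) and (12) now give $\|\mu_k\|_*\le C$ and $\|Q_{k,N}\|_*\le\frac12$. Since $Q_{k,n+N}=Q_{k,N}\,Q_{k,n}(2^N\cdot)$,

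$$\sum_{n\ge0}\|Q_{k,n}\|_*\le C.\tag{13}$$

Also $m_k\to m$ in $C^1$, with $m_k(0)=1$ and $|m_k|\le1$. Differentiating the product in (2) shows that $\hat\phi_k\to\hat\phi$ and $\hat\psi_k\to\hat\psi$ in $C^1[-\frac12,\frac12]$. In particular, (10) holds for $\phi_k$ when $k$ is large.

*Step 5: summing over frequency bands.* By the definition of $\mu_k$,

$$\rho(\zeta)\prod_{j<n}m_k(2^j\zeta)=\rho(2^n\zeta)\,Q_{k,n}(\zeta).$$

Since $\rho=1$ on the support of $\omega$, (2) gives, for $n\ge1$,

$$\|\omega\,\hat\psi_k(2^n\cdot)\|_*\le\|\omega\hat\phi_k\|_*\,\|m_k\|_*\,\|\rho\|_*\,\|Q_{k,n-1}\|_* .$$

By (10), (11) and (13), the sum of these terms over $n\ge1$ is at most $C2^{-K/2}$.

Let $\Psi^K$ have transform $e^{-\pi\mathrm i\xi}\hat\Psi(2^K\xi)$. By homogeneity, its terms with $n\ge1$ in (3) also sum to at most $C2^{-K/2}$.

For $n\le0$ we use (9). The function $\hat\psi_k-\hat\psi$ vanishes at 0, so Bernstein's inequality gives

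$$\|\omega\,(\hat\psi_k-\widehat{\Psi^K})(2^n\cdot)\|_*\le C2^n\sup_{|\xi|\le1/2}|\hat\psi_k'-\hat\psi'| .$$

The sum of these terms over $n\le0$ tends to zero as $k\to\infty$.

Thus, for $k$ large depending on $K$, we have $\psi_k\in B$ and $\|\psi_k-\Psi^K\|_B\le C2^{-K/2}$. Applying $D_K$ gives

$$\|D_K\psi_k-\Psi(\cdot-2^{-K-1})\|_B\le C2^{-K/2}.$$

Translation is continuous in $B$, by dominated convergence in (3). Letting $K\to\infty$ completes the proof. □
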